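# Sharp Conditions for the Exact Relaxation of Storage Complementarity Constraints in Multi-period OPF with Reserves

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study when a multi-period optimal power flow (OPF) with energy and reserves avoids simultaneous charging and discharging (SCD) once the storage complementarity constraints are dropped. The known threshold on the locational marginal price (LMP) fails when the storage sells upward reserve, and we replace it by the largest valid single-period price condition. We then give a multi-period test that needs only one-sided price forecasts, holds on any network, and admits arbitrarily negative LMPs. Without reserves, the test is necessary and sufficient for a forecast to guarantee exactness. With reserves and time-invariant storage data without self-discharge, it remains necessary and sufficient when the LMP bounds avoid a band whose width we determine sharply. For general time-varying data, the question is coNP-hard.

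## I. INTRODUCTION

### A. Background

A storage cannot charge and discharge at the same time. Enforcing this usually takes one binary variable per storage and period, so the constraint is often dropped. The relaxed model may then burn energy through SCD. An operator would like to know from a price forecast whether this can happen, particularly when LMPs are negative and the storage also sells reserve.

### B. Previous research

The closest work falls into four groups.

*i) Single-period thresholds.* Li et al. [2] gave LMP conditions for economic dispatch, which Duan et al. [3] weakened to $\lambda_t>\lambda_t^*$, with $\lambda_t^*$ as in (7) below. Xu et al. [4] use a threshold of the same kind. Wang et al. [1, Theorem 1] state this threshold for ACOPF with reserves as Condition C2. They also give a weaker Condition C1, which involves the storage's own multipliers, and show that both contain six earlier conditions.

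*ii) Capacity-based conditions.* Duan et al. [3] note that a large enough storage tolerates LMPs below the threshold. Prat, Lusby and Pinson [5] give sufficient conditions for a stand-alone storage facing known prices, based on its ability to charge at full power through the negative-price periods. Neither work includes reserves.

*iii) Conditions on the solution.* Liu, Li and Guo [6] give a necessary and sufficient condition for a stand-alone storage without reserves. It is expressed through an optimal state-of-charge (SOC) trajectory at known prices.

*iv) Tighter formulations.* Valid inequalities, with reserves [7] or without them [8], reduce SCD but do not exclude it in general.

To our knowledge, it has remained open which price forecasts guarantee exactness in a network, and how reserve prices change the answer.

### C. Contributions

We work in the joint energy–reserve model of [1].

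1) We show that [1, Theorem 1] is false with upward reserve (Section IV-A). The correct threshold is higher by the net upward reserve price, and it cannot be lowered (Theorems 1 and 2).

2) We give a multi-period test that also certifies periods below this threshold, with both reserves, self-discharge and time-varying costs (Theorem 1). Without reserves, it accepts exactly those LMP lower bounds that guarantee exactness (Theorem 2).

3) With reserves, we obtain an explicit necessary and sufficient condition for time-invariant storages without self-discharge, under an optimal price margin (Theorem 3). No polynomial-time test is exact for all time-varying data unless P = NP (Theorem 4).

Section II states the model, Section III the results, and Section IV two examples. The proofs are in the appendices.

## II. MATHEMATICAL MODEL FORMULATION

Every statement concerns one storage. Other storages count as part of the rest of the system. Periods $t=1,\dots,T$ have lengths $\Delta_t>0$, which are equal in [1]. The efficiencies are $\eta_c,\eta_d\in(0,1]$ with $\eta=\eta_c\eta_d<1$, and a fraction $\gamma\in(0,1]$ of the stored energy survives each period.

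The charging and discharging powers are $c_t$ and $d_t$. Upward reserve comes from charging less ($a_t$) or discharging more ($b_t$). Downward reserve comes from charging more ($u_t$) or discharging less ($v_t$). These six variables are nonnegative, and SCD in period $t$ means $c_td_t>0$.

### A. Objective function

The system minimizes the cost of all other devices plus

$$\sum_t\big[\alpha_tc_t+\beta_td_t+\kappa_t^+(a_t+b_t)+\kappa_t^-(u_t+v_t)\big],\tag{1}$$

where $\kappa_t^\pm\ge0$. The loss penalty of [1] is included in $\alpha_t,\beta_t$.

### B. Operational constraints

With reactive output $q_t$, the power constraints are

$$\frac{c_t}{P^c}+\frac{d_t}{P^d}\le1,\quad a_t\le c_t,\quad b_t\le P^d-d_t,\quad u_t\le P^c-c_t,\quad v_t\le d_t,\tag{2}$$

$$c_t^2+q_t^2\le S^2,\qquad d_t^2+q_t^2\le S^2.\tag{3}$$

To remove self-discharge from the notation, put $k_t=\gamma^{-t}\Delta_t$ and

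$$x_t=k_t\eta_cc_t,\quad y_t=k_td_t/\eta_d,\quad C_t=k_t\eta_cP^c,\quad D_t=k_tP^d/\eta_d.\tag{4}$$

Scale $a_t,u_t$ like $c_t$, and $b_t,v_t$ like $d_t$, marking the results with tildes. Define

$$e_t=E_0+\sum_{s\le t}(x_s-y_s),\quad W_t^+=\sum_{s\le t}(\tilde a_s+\tilde b_s),\quad W_t^-=\sum_{s\le t}(\tilde u_s+\tilde v_s).\tag{5}$$

The SOC constraints [1, (20)–(22)] then read

$$e_t-W_t^+\ge\gamma^{-t}\underline E,\qquad e_t+W_t^-\le\gamma^{-t}\overline E,\qquad e_T=\gamma^{-T}E_0.\tag{6}$$

We assume that the SOC can be held at $E_0$, that is, $0\le\underline E\le E_0\le\overline E$ and $(1-\gamma)E_0\le\eta_cP^c\Delta_t$.

The storage enters the nodal balances through $d_t-c_t$ and $q_t$, and the reserve requirements through $a_t+b_t$ and $u_t+v_t$. The remaining constraints are arbitrary and may include the AC power flow equations. We call this the *relaxed model*. The *original model* adds $c_td_t=0$.

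At a KKT point of the relaxed model, let $\lambda_t$ be the LMP at the storage bus and $\pi_t^\pm$ the reserve prices. The *net reserve prices* are $\rho_t^\pm=(\pi_t^\pm-\kappa_t^\pm)_+$, where $(z)_+=\max(z,0)$. A product that the storage does not offer has net price zero.

## III. EXACT RELAXATION CONDITIONS

### A. Two sufficient conditions

Define

$$\lambda_t^*=-\frac{\alpha_t+\eta\beta_t}{1-\eta},\qquad \theta_t=-\frac{\eta_d(\alpha_t+\beta_t)}{k_t(1-\eta)},\qquad n_t=\frac{\lambda_t-\lambda_t^*}{k_t\eta_c},\qquad r_t^\pm=\frac{\rho_t^\pm}{k_t\eta_c}.\tag{7}$$

The cost of a unit of $x_t$ and the revenue from a unit of $y_t$ are

$$p_t=\frac{\lambda_t+\alpha_t}{k_t\eta_c}=\theta_t+n_t,\qquad g_t=\frac{\eta_d(\lambda_t-\beta_t)}{k_t}=\theta_t+\eta n_t.\tag{8}$$

A *forecast* is a set of bounds

$$\lambda_s\ge\underline\lambda_s,\qquad \rho_s^\pm\le\bar\rho_s^\pm\qquad(s=1,\dots,T),\tag{9}$$

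where $\bar\rho_s^\pm\ge0$ and $\underline\lambda_s=-\infty$ is allowed. Let $\underline p_s,\underline g_s$ be the values of (8) at $\underline\lambda_s$, and let $h^\pm=\max_s\bar\rho_s^\pm/(k_s\eta_c)$.

Fix a period $t$ to be tested. For $s\ne t$ put

$$(\bar\varphi_s,\underline\psi_s)=\begin{cases}(\theta_t+h^+-\underline p_s,\ \ \underline g_s-\theta_t-h^+),&s<t,\\ (\theta_t+h^++h^--\underline p_s,\ \ \underline g_s-\theta_t-\eta h^+-h^-),&s>t,\end{cases}\tag{10}$$

$$\zeta_s=\begin{cases}C_s,&C_s\bar\varphi_s\ge\max(0,D_s\underline\psi_s),\\ 0,&\bar\varphi_s<0\text{ and }\underline\psi_s\le0,\\ -D_s,&\text{otherwise.}\end{cases}\tag{11}$$

Let $[\cdot]_s$ denote projection onto $[\gamma^{-s}\underline E,\gamma^{-s}\overline E]$. Starting from $F_0=E_0$ and $R_T=\gamma^{-T}E_0$, compute

$$F_s=[F_{s-1}+\zeta_s]_s\quad(s<t),\qquad R_{s-1}=[R_s-\zeta_s]_{s-1}\quad(s>t).\tag{12}$$

We continue the numbering of conditions from [1].

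**Theorem 1.** *Consider a KKT point of the relaxed model whose prices satisfy (9). The storage has no SCD in period $t$ if either of the following holds:*

**C3:** $\ \underline\lambda_t-\bar\rho_t^+>\lambda_t^*$.

**C4:** $\ R_t-F_{t-1}\ge C_t$, *and (3) permits $d_s=P^d$ in every period.*

*Proof:* See Appendix A.

Hence, if every storage passes C3 or C4 in every period, a minimizer of the relaxed model that is such a KKT point also minimizes the original model.

*Remark 1:* SCD raises the net withdrawal from the grid, and each additional MW withdrawn can be sold as upward reserve. This explains the term $\bar\rho_t^+$ in C3. Condition C4 does not involve the LMP of period $t$ at all, and it takes $O(T)$ operations. For differentiable nonlinear charging and discharging costs, Theorem 1 holds with $\alpha_t,\beta_t$ read as partial derivatives at the KKT point.

*Remark 2:* Suppose reactive output may restrict discharging in period $s$, but $y_s=D_s'\le D_s$ is known to be permitted. Then C4 remains valid with (11) replaced in that period by the following rule: $\zeta_s=C_s$ if $\bar\varphi_s\ge0$, $\zeta_s=-D_s'$ if $\bar\varphi_s<0<\underline\psi_s$, and $\zeta_s=0$ otherwise.

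### B. Inclusion relationships and maximality

From here on, the inverter limit (3) is omitted. A forecast is *safe* if, in every system containing the storage, no KKT point with prices satisfying (9) has SCD of that storage. Safety is governed by the self-scheduling linear program

$$\max\ \sum_t\big[g_ty_t-p_tx_t+r_t^+(\tilde a_t+\eta\tilde b_t)+r_t^-(\tilde u_t+\eta\tilde v_t)\big]\quad\text{subject to (2), (6)}.\tag{13}$$

**Lemma 1.** *Fix prices $\lambda$ and $\rho^\pm\ge0$. If no optimal solution of (13) has SCD, then no KKT point with these prices has SCD, in any system. Otherwise there is a convex one-bus system with these prices in which every relaxed optimum has SCD, and the relaxed optimal cost is strictly below the original one.*

*Proof:* See Appendix B.

Thus an unsafe forecast is always compatible with a positive relaxation gap.

**Theorem 2.**

*(i) Fix $T$, the efficiencies and constant costs. For every triple $(\lambda,\rho^+,\rho^-)$ with $\lambda-\rho^+\le\lambda^*$, some storage in some system has these prices in all periods and a positive relaxation gap. Hence C3 is the largest single-period price condition valid for all storage sizes.*

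*(ii) For any storage, a forecast with $\bar\rho^\pm=0$ is safe if and only if every period satisfies C3 or C4.*

*Proof:* See Appendix C.

*Remark 3:* Without upward reserve, C3 is Condition C2 of [1]. Without any reserve, part (ii) shows that our test accepts every vector of LMP lower bounds that any valid network-independent condition can accept in this model. Section IV-B shows that it accepts strictly more than C2.

### C. Applicability in scenarios with reserves

#### 1) Time-invariant storage data

Let $\gamma=1$, and let $\Delta_t,\alpha_t,\beta_t,\bar\rho_t^\pm$ be independent of $t$. Put $N=\{t:\underline\lambda_t\le\lambda^*\}$ and

$$M=\max\Big\{\frac{\bar\rho^+}{\eta},\ \bar\rho^++\frac{\bar\rho^-}{\eta}\Big\}.\tag{14}$$

Starting from $Q_0=E_0$, let $Q_t=Q_{t-1}+C$ for $t\in N$, and $Q_t=\max(\underline E,Q_{t-1}-D)$ otherwise.

**Theorem 3.** *Suppose $\underline\lambda_t>\lambda^*+M$ for all $t\notin N$. Then the forecast is safe if and only if*

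$$\max_tQ_t\le\overline E\quad\text{and}\quad Q_T\le E_0,\tag{15}$$

*and this holds if and only if every period satisfies C3 or C4.*

*The margin $M$ is optimal. For all efficiencies, costs and bounds $\bar\rho^\pm$, there are a storage and a set $N$ satisfying (15), and a system with $\rho_t^\pm\le\bar\rho^\pm$ and with $\lambda_t\ge\lambda^*+M$ outside $N$, whose relaxation gap is positive.*

*Proof:* See Appendix D.

*Remark 4:* The sequence $Q$ is Lindley's queueing recursion. The idea of charging fully at low prices and discharging in between appears in [3], [5]. The new points are necessity, validity with reserves, and the sharp margin. In particular, no capacity has to be set aside in (15), although reserves use up SOC range in (6).

#### 2) General time-varying data

**Theorem 4.** *With time-varying costs and period lengths, deciding whether a forecast is safe is coNP-hard, even when $\gamma=1$ and $\bar\rho^-=0$.*

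*Proof:* See Appendix E.

By Theorem 2(ii), the same question without reserves takes $O(T^2)$ operations. The hardness is therefore caused by upward reserve.

## IV. NUMERICAL EXAMPLES

Both examples can be checked by hand. They use hourly periods, $\gamma=1$, $\eta_c=\eta_d=0.9$, $P^c=100$ MW, $P^d=81$ MW, and $(\underline E,E_0,\overline E)=(0,200,400)$ MWh. We take $\alpha=\beta=0$, so $\lambda^*=0$ and $C=D=90$.

### A. Failure of Conditions C1 and C2 at a positive LMP

Take one bus, $T=2$, and a load of 90.5 MW. A generator with nonbinding limits has cost $0.02P^2$ at output $P$. Reserve costs 10 per MW from the generator and 5 from the storage. The upward requirement is 200 MW and the downward requirement is zero.

Put $m_t=c_t-d_t-9.5$. Since $a_t+b_t\le81+c_t-d_t$, the cost in period $t$ is at least

$$0.02(100+m_t)^2+2000-5(90.5+m_t)=1747.5-m_t+0.02m_t^2.$$

The choice $a_t=c_t$, $b_t=81-d_t$, $u_t=v_t=0$ attains this bound and respects the SOC limits.

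The terminal constraint gives $d_1+d_2=0.81(c_1+c_2)$. Then (2) gives $c_1+c_2\le100$, so $m_1+m_2\le0$. The total cost is therefore at least 3495. Equality requires $m_1=m_2=0$ and the first constraint of (2) to be tight in both periods. This is feasible, so every optimum has

$$c_t=50,\qquad d_t=40.5\qquad(t=1,2).$$

The LMP is $4>\lambda^*$. Thus C2 holds, and so does the weaker C1, yet both periods have SCD. Condition C3 correctly fails, because $\rho^+=5$.

The error in [1] lies in equations (37)–(38) of its supplementary file, which omit the multipliers of $a_t\le c_t$ and $v_t\le d_t$.

In the original model, the storage charges some amount $c$ in one period and discharges $0.81c$ in the other. The cost is $3517.61-0.2622c+0.033122c^2$, with minimum about 3517.09. The relaxed optimum is the midpoint of the two feasible dispatches with $c=100$, so no valid convex constraint on these variables can remove it.

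### B. Exactness under arbitrarily negative LMPs

Let $T=24$ and $\bar\rho^\pm=5$, so that $M\approx11.17$. Suppose nothing is known about the LMP in hours $N=\{3,4,11,12,13,14\}$, and that it is at least 12 in all other hours.

Then $\max_tQ_t=Q_{14}=360$ and $Q_{24}=0$. The forecast is safe on every network, however negative the six unknown LMPs are. No single-period threshold can certify it. If hour 15 is added to $N$, then $Q_{15}=450>400$ and the forecast is unsafe.

## V. CONCLUSION

Upward reserve raises the LMP threshold for exact relaxation by exactly its net price. Periods below the threshold can still be certified by two SOC recursions, and this test cannot be improved in the settings of Theorems 2(ii) and 3. As in [1], the guarantee is conditional on the prices of the relaxed model obeying the forecast.

For LMP bounds inside the band $(\lambda^*,\lambda^*+M]$, we prove only sufficiency. Theorem 4 uses unequal period lengths, and the complexity for equal lengths remains open.

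## APPENDIX A: PROOF OF THEOREM 1

Combining the two stationarity conditions follows [1]–[3]. The fact that the value of stored energy changes only at SOC limits is standard; see [9]. With reserves, the two limits have to be tracked separately.

**Step 1: Optimality conditions.** Let $A_t$ and $B_t$ be the sums, over periods $s\ge t$, of the multipliers of the lower and upper limits in (6). Let $\nu$ be the multiplier of the terminal constraint, and put $G_t=\nu-B_t$. For fixed $q_t$, constraints (2)–(3) are convex. With a suitable sign for $\nu$, the KKT conditions therefore give:

**(K1)** The sequences $A,B$ are nonincreasing, with $A_{T+1}=B_{T+1}=0$. If $A_t>A_{t+1}$, the lower limit is active at $t$. If $B_t>B_{t+1}$, the upper limit is active at $t$.

**(K2)** In each period, with the index suppressed, the storage variables maximize over (2)–(3) the function

$$(G+A-p)x+(g-G-A)y+(r^+-A)\tilde a+(\eta r^+-A)\tilde b+(r^--B)\tilde u+(\eta r^--B)\tilde v.$$

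If $\pi^\pm<\kappa^\pm$, the corresponding reserves vanish, so (K2) does hold with net price zero. Conversely, when (3) is omitted, a feasible schedule satisfying (K1)–(K2) solves (13), by weak duality.

The reserves range over $\tilde a\in[0,x]$, $\tilde b\in[0,D-y]$, $\tilde u\in[0,C-x]$ and $\tilde v\in[0,y]$. Maximizing over them shows that $(x,y)$ maximizes $\varphi x+\psi y$, where

$$\begin{aligned}\varphi&=G+\max(A,r^+)-(r^--B)_+-p,\\ \psi&=g-G-\max(A,\eta r^+)+(\eta r^--B)_+.\end{aligned}\tag{16}$$

The admissible pairs $(x,y)$ lie in the triangle with vertices $(0,0),(C,0),(0,D)$. They remain admissible when either coordinate is decreased towards zero. Hence $x>0$ implies $\varphi\ge0$, and $y>0$ implies $\psi\ge0$.

**Step 2: Consequences of SCD.** Suppose that period $t$ has SCD. We use

$$\max(A,r^+)\le\max(A,\eta r^+)+(1-\eta)r^+,\qquad(\eta r^--B)_+\le\eta(r^--B)_+.$$

Together with (8) and (16), these give, in period $t$,

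$$0\le\varphi+\psi\le(1-\eta)(r^+-n),$$

$$0\le\eta\varphi+\psi\le(1-\eta)\big[\theta+\eta r^+-G-\max(A,\eta r^+)\big].$$

The first line says $\lambda_t-\rho_t^+\le\lambda_t^*$, which contradicts C3. The second gives

$$G_t\le\theta_t,\qquad G_t+A_t\le\theta_t+\eta r_t^+.\tag{17}$$

It remains to contradict C4.

**Step 3: Bounds on the increments.** For $s\ne t$ we claim that

$$\varphi_s\le\bar\varphi_s\ \text{ and }\ \psi_s\ge\underline\psi_s\quad\Longrightarrow\quad x_s-y_s\le\zeta_s.\tag{18}$$

The first case of (11) is trivial. In the second, $\varphi_s<0$, so $x_s=0$. In the third, $D_s\psi_s>\max(0,C_s\varphi_s)$. Then $(0,D_s)$ is the unique maximizer on the triangle, and it is admissible by hypothesis.

The rule of Remark 2 also satisfies (18). Indeed, $\varphi_s<0$ forces $x_s=0$, and $\psi_s>0$ then forces $y_s\ge D_s'$.

**Step 4: Proof that $e_{t-1}\le F_{t-1}$.** Let $\tau$ be the last period before $t$ with $A_\tau>\max(A_t,h^+)$, or $\tau=0$ if there is none.

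If $\tau\ge1$, then $A_\tau>A_{\tau+1}$, so the lower limit is active at $\tau$. Moreover, $A_i>r_i^+$ for all $i\le\tau$, so (K2) gives $W_\tau^+=0$. Thus $e_\tau=\gamma^{-\tau}\underline E\le F_\tau$. If $\tau=0$, then $e_0=F_0$.

For $\tau<s<t$ we have $G_s\le G_t$ and $A_s\le\max(A_t,h^+)$. By (17),

$$G_s+\max(A_s,r_s^+)\le G_t+\max(A_t,h^+)\le\theta_t+h^+.$$

By (10) and (16), the hypothesis of (18) holds at $s$. Since $e_s=[e_s]_s$ and projection is monotone, induction gives $e_s\le F_s$ for $\tau\le s<t$.

**Step 5: Proof that $e_t\ge R_t$.** There are two cases.

- If $B_t>h^-$, let $\sigma\ge t$ be the first period with $B_\sigma>B_{\sigma+1}$. The upper limit is active at $\sigma$. For $i\le\sigma$ we have $B_i\ge B_t>r_i^-$, so $W_\sigma^-=0$. Thus $e_\sigma=\gamma^{-\sigma}\overline E\ge R_\sigma$, and $G_s=G_t$ for $t<s\le\sigma$.
- If $B_t\le h^-$, let $\sigma=T$. Then $e_\sigma=R_\sigma$, and $G_s\le\nu\le G_t+h^-$ for all $s$.

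In both cases, for $t<s\le\sigma$, the bound $A_s\le A_t$ and (17) give

$$G_s+\max(A_s,r_s^+)\le\theta_t+h^++h^-,\qquad G_s+\max(A_s,\eta r_s^+)\le\theta_t+\eta h^++h^-.$$

So (18) applies at these periods, and backward induction from $\sigma$ gives $e_t\ge R_t$.

Under C4, Steps 4 and 5 yield $x_t-y_t\ge R_t-F_{t-1}\ge C_t$. This is impossible because $x_t\le C_t$ and $y_t>0$. ∎

## APPENDIX B: PROOF OF LEMMA 1

By Step 1 of Appendix A, the storage schedule at any KKT point solves (13). This proves the first statement.

Now let an optimal solution of (13) have SCD. Connect the storage to one generator with cost $P^2-\chi P$ and reserve offers $\kappa_t^\pm+\rho_t^\pm$. Put $P_t=(\lambda_t+\chi)/2$, and take the load to be $P_t+d_t-c_t$. Let each reserve requirement exceed the storage's contribution by one unit, which the generator supplies.

For large $\chi$ and wide finite generator limits, the loads are positive and no generator limit binds. This dispatch satisfies the KKT conditions with the prescribed prices. It is optimal because the system is convex.

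By strict convexity, every optimum has the same $P_t$, and hence the same $d_t-c_t$. An optimum without SCD would therefore have powers $(c_t-m_t,\,d_t-m_t)$, where $m_t=\min(c_t,d_t)$. Its value of $e_T$ would exceed the required one by

$$\sum_tk_tm_t(1/\eta_d-\eta_c)>0.$$

So every relaxed optimum has SCD. The original feasible set is compact, so its optimal cost is strictly larger. ∎

## APPENDIX C: PROOF OF THEOREM 2

**(i)** Take $\gamma=1$, $\Delta_t=1$, $C=D=1$, $\underline E=0$ and $E_0=\overline E=T$. The schedule $x=y=\tilde a=\tilde b=\tfrac12$, $\tilde u=\tilde v=0$ is feasible, and the upper limit is always active.

Set $A_t=0$ and $B_t=r^-$ for $t\le T$. Then $\varphi+\psi=(1-\eta)(r^+-n)\ge0$, and we can choose $\nu$ so that $\varphi=\psi\ge0$. Thus (K1)–(K2) hold, and Lemma 1 applies.

**(ii)** Sufficiency is Theorem 1. For necessity, let period $t$ fail both conditions. We construct admissible prices at which (13) has an optimum with SCD. Reserves earn nothing and can be set to zero.

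Take $\lambda_t=\lambda_t^*$, which is admissible because C3 fails. Add the constant $\theta_t\sum_s(x_s-y_s)$ to the objective. Period $t$ then contributes zero, and period $s\ne t$ contributes

$$(\theta_t-p_s)x_s+(g_s-\theta_t)y_s.$$

Let $f_s(z)$ be the maximum of this expression over the triangle, subject to $x_s-y_s=z$. The function $f_s$ is concave on $[-D_s,C_s]$.

*Every $z_s\in[-D_s,\zeta_s]$ maximizes $f_s$ at some admissible price.* By (11), $\zeta_s$ is the increment of a best vertex at $\underline\lambda_s$, or at all sufficiently low prices if $\underline\lambda_s=-\infty$. As $\lambda_s$ grows, the value at $(C_s,0)$ falls and the value at $(0,D_s)$ rises without bound. The best vertex therefore moves to $(0,D_s)$, directly or through $(0,0)$. At each switch the whole joining edge is optimal, which proves the claim.

Choose such increments $z=(z_s)_{s\ne t}$ and corresponding prices. Let $F_s(z),R_s(z)$ be given by (12) with $z$ in place of $\zeta$. Let $V_s(e)$ be the best profit in periods $1,\dots,s$ subject to $e_s=e$.

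By induction, $F_s(z)$ maximizes $V_s$ for $s<t$. Indeed, $F_{s-1}(z)+z_s$ maximizes the concave function

$$e\mapsto\max_{z'}\,[V_{s-1}(e-z')+f_s(z')].$$

The SOC interval meets the domain of this function, because holding the SOC is feasible. Restricting to that interval replaces a maximizer by its projection. In the same way, $R_t(z)$ is a value of $e_t$ that maximizes the best profit in periods $t+1,\dots,T$.

The function $H(z)=R_t(z)-F_{t-1}(z)$ is continuous on the box $\prod_{s\ne t}[-D_s,\zeta_s]$. Since C4 fails, $H(\zeta)<C_t$. At $z=(-D_s)_s$, comparison with the feasible trajectory $\hat e_s=\gamma^{-s}E_0$ gives, by induction, $F_{t-1}(z)\le\hat e_{t-1}$ and $R_t(z)\ge\hat e_t$. Hence $H\ge0$ there.

By continuity, $H(z)\in[0,C_t)$ for some $z$ in the box. Join the two optimal partial schedules by $x_t=H(z)+\varepsilon$ and $y_t=\varepsilon$, with $\varepsilon>0$ small. The resulting schedule is feasible and has SCD. It is optimal because period $t$ contributes zero. By Lemma 1, the forecast is unsafe. ∎

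## APPENDIX D: PROOF OF THEOREM 3

**Characterization.** By (10), (11) and (14), we have $\zeta_s=C$ for $s\in N$ and $\zeta_s=-D$ for $s\notin N$, whichever period is tested. Also, C3 holds exactly outside $N$. Both facts remain true if $\bar\rho^\pm$ are lowered to zero.

Lowering these bounds preserves safety. Theorems 1 and 2(ii) therefore show that the forecast is safe exactly when C4 holds for all $t\in N$. It remains to show that this is equivalent to (15).

Suppose (15) holds and $t\in N$. Then $F_{t-1}=Q_{t-1}$. Since $R_T\ge Q_T$ and $Q_s-\zeta_s\ge Q_{s-1}$, backward induction gives $R_t\ge Q_t=F_{t-1}+C$.

Suppose (15) fails. There are two cases.

- If $Q$ exceeds $\overline E$, let $t$ be the first period in which it does. Then $t\in N$ and $R_t\le\overline E<Q_t=F_{t-1}+C$.
- Otherwise $Q_T>E_0$, so $N\ne\emptyset$. Let $t=\max N$. Since $Q_T>\underline E$, we have $Q_T=Q_t-(T-t)D$. Hence $R_t\le E_0+(T-t)D<Q_t=F_{t-1}+C$.

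In both cases C4 fails at a period in $N$.

**Optimality of $M$.** In the units of $n_t$, the margin equals $\max(h^+/\eta,\mu)$, where $\mu=h^++h^-/\eta$. Take $T=4$, $C=D=1$, $\underline E=0$ and $E_0=1$, and consider two instances.

- Instance I has $\overline E=1$, $N=\{2,4\}$ and $\nu=\theta$. Here $(Q_1,\dots,Q_4)=(0,1,0,1)$.
- Instance II has $\overline E=2$, $N=\{2,3\}$ and $\nu=\theta+h^-$. Here $(Q_1,\dots,Q_4)=(0,1,2,1)$.

Both satisfy (15). The table lists prices, multipliers and schedules, with $(\varphi,\psi)$ computed from (16).

| Instance, $t$ | $n$ | $(r^+,r^-)$ | $(A,B)$ | $(\varphi,\psi)$ | $(x,y)$ | Nonzero reserves | $(e-W^+,\,e+W^-)$ |
|---|---|---|---|---|---|---|---|
| I, 1 | $h^+/\eta$ | $(0,0)$ | $(h^+,0)$ | $(h^+-h^+/\eta,\,0)$ | $(0,1)$ | none | $(0,0)$ |
| I, 2 | $h^+$ | $(h^+,0)$ | $(h^+,0)$ | $(0,\,(\eta-1)h^+)$ | $(1,0)$ | $\tilde a=1$ | $(0,1)$ |
| I, 3 | $h^+/\eta$ | $(0,0)$ | $(h^+,0)$ | $(h^+-h^+/\eta,\,0)$ | $(0,0)$ | none | $(0,1)$ |
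| I, 4 | $0$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(\frac12,\frac12)$ | none | $(0,1)$ |
| II, 1 | $\mu$ | $(0,h^-)$ | $(\eta h^+,h^-)$ | $(\eta h^+-\mu,\,h^-)$ | $(0,1)$ | $\tilde u=1$ | $(0,1)$ |
| II, 2 | $0$ | $(0,0)$ | $(\eta h^+,h^-)$ | $(\eta h^+,\,-\eta h^+)$ | $(1,0)$ | none | $(1,2)$ |
| II, 3 | $h^+$ | $(h^+,0)$ | $(\eta h^+,h^-)$ | $(0,0)$ | $(\frac12,\frac12)$ | $\tilde a=\tilde b=\frac12$ | $(0,2)$ |
| II, 4 | $\mu$ | $(0,0)$ | $(\eta h^+,0)$ | $((\eta-1)\mu,\,0)$ | $(0,0)$ | none | $(0,2)$ |

Both schedules are feasible, and every row satisfies (K2). In instance I, $A$ can drop only after period 3, where the lower limit is active. In instance II, $B$ can drop only after period 3 and $A$ only after period 4, where the respective limits are active. So (K1) holds, and both schedules solve (13) with SCD.

Outside $N$, instance I has $n_t=h^+/\eta$ and instance II has $n_t=\mu$. Apply Lemma 1 to the instance with the larger value. ∎

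## APPENDIX E: PROOF OF THEOREM 4

SUBSET SUM asks whether some subset of given positive integers $w_1,\dots,w_m$ sums to a given positive integer $K$. It is NP-complete [10]. We construct a forecast that is unsafe exactly when such a subset exists.

Fix rational efficiencies with $\eta<1$. Let $\gamma=1$, $P^c=1/\eta_c$ and $P^d=\eta_d$, so that $C_t=D_t=\Delta_t$. Put $\underline E=0$, $E_0=2K$, $\overline E=3K+\sum_iw_i+1$ and $\bar\rho^-=0$. Use the following $m+2$ periods. By (7), these data arise from rational price bounds and nonnegative rational costs of polynomial size.

| Period | $\Delta$ | $\theta$ | Lower bound on $n$ | Upper bound on $r^+$ |
|---|---|---|---|---|
| first | $1/4$ | $0$ | $0$ | $0$ |
| item $i$ | $w_i$ | $-\eta/(1-\eta)$ | $1/(1-\eta)$ | $1$ |
| last | $K$ | $0$ | $1$ | $0$ |

Item periods have $\underline p=1$ and $\underline g=0$. Since $x-y+\tilde u+\tilde v\le C$ in every period, the upper SOC limit is never active. Thus $B=0$ and $G=\nu$.

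*Suppose the forecast is unsafe.* C3 holds in all periods but the first, so some KKT point has SCD in the first period. By (17) and (K1), $\nu+A_s\le0$ for all $s$. The last period then has $\varphi<0<\psi$, so $(x,y)=(0,K)$ there.

Let $J$ be the set of items with $x>0$, and put $w(J)=\sum_{i\in J}w_i$. For an item in $J$, the inequality $\varphi\ge0$ gives $\nu+\max(A,r^+)\ge1$. Because $\nu\le-A\le0$ and $r^+\le1$, this forces $\nu=A=0$ and $r^+=1$.

By (K2), such an item has $\tilde a=x$ and $\tilde b=w_i-y$. It therefore lowers $e-W^+$ by exactly $w_i$, and raises $e$ by at most $w_i$. The other items raise neither quantity. The terminal constraint and the lower limit at $T$ now give

$$0\le\tfrac14+w(J)-K,\qquad 0\le2K+\tfrac14-w(J)-K.$$

By integrality, $w(J)=K$.

*Conversely, suppose $w(J)=K$ for some $J$.* Put all LMPs at their lower bounds, with $r^+=1$ on $J$ and $r^+=0$ elsewhere. Set $A=B=0$ and $\nu=0$, and use the following schedule, in which unlisted variables are zero.

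- In the first period, $\varphi=\psi=0$. Take $x=y=1/8$.
- For $i\in J$, $(\varphi,\psi)=(0,-\eta)$. Take $x=\tilde a=\tilde b=w_i$.
- For $i\notin J$, $(\varphi,\psi)=(-1,0)$. The storage is idle.
- In the last period, $(\varphi,\psi)=(-1,\eta)$. Take $y=K$.

Then $e_T=E_0$, and $e-W^+$ decreases monotonically from $2K$ to $0$. The schedule is feasible, satisfies (K1)–(K2), and has SCD. By Lemma 1, the forecast is unsafe. ∎
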